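# Delaunay-based derivative-free optimization with convex constraints: the cost of the initial simplex

Claude

*Autonomous unpublished manuscript*

**Abstract** The Delaunay-based optimization method of Beyhaghi and Bewley begins by inscribing a simplex $\Delta$ in the feasible domain $L\subset\mathbb R^n$. Its vertices are moved one at a time to increase the volume, so that a copy of $-n\Delta$ encloses $L$. Such moves reach a tolerance $\eta$ in $O(1/\eta)$ linear optimizations. We show that no method has a much better exponent when $n$ is large. For fixed $n\ge6$ and small $\eta$, every randomized algorithm that finds $\Delta\subset L$ with $L$ inside a translate of $-(n+\eta)\Delta$ needs at least $\eta^{-\gamma_n}$ queries in the worst case, where $\gamma_n=\max\{1/30,\,1-C_0/n\}$ and $C_0$ is an absolute constant. A query may optimize a linear function over $L$, project onto $L$, or evaluate the constraint with all its derivatives. The bound holds for smooth domains arbitrarily close to a ball. Conversely, $O(\eta^{-(n-1)/(n+1)})$ queries suffice for every convex domain lying between two fixed balls. The same bounds hold for approximate Auerbach bases (barycentric spanners) of symmetric bodies. All bounds count queries to the domain, not evaluations of the objective.

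**Keywords** Derivative-free · Convex constraints · Inscribed simplex · Barycentric spanner · Query complexity

## 1 Introduction

This paper studies the following problem for a convex body $L\subset\mathbb R^n$ and a tolerance $\eta>0$:

$$\text{find a simplex }\Delta\subset L\text{ such that a translate of }-(n+\eta)\Delta\text{ contains }L. \tag{1}$$

The factor $n$ cannot be lowered, since $L\supset\Delta$. A simplex of largest volume attains it.

Problem (1) underlies the initialization of the method of Beyhaghi and Bewley [2]. Their Algorithm 1 repeatedly moves one vertex of $\Delta$ as far as possible from the opposite facet. At a fixed point, $L$ lies in the *enclosing simplex* $O-n(\Delta-O)$, where $O$ is the centroid of $\Delta$. Their triangulations are then built inside the *exterior simplex* $O-n\kappa(\Delta-O)$, with $\kappa>1$ recommended to be as small as their other conditions allow. The cost of Algorithm 1 is not analyzed in [2]. Each of its steps is a convex program, so one might hope to solve (1) with a number of such programs polynomial in $\log(1/\eta)$.

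Three lines of earlier work are relevant. The first concerns volume-increasing exchanges, which compute barycentric spanners [1] and well-conditioned submatrices [6, 8]. Counting the gain in volume gives $O(1/\eta)$ exchanges in fixed dimension.

The second concerns lower bounds for related geometric tasks, such as approximating the largest simplex [7] and isotropic rounding [10]. These describe the dependence on the dimension. We know of no earlier lower bound for (1) in terms of $\eta$.

The third concerns stationary points of smooth functions. Vavasis [12] gave a hidden-path lower bound in the plane, and accelerated descent by a warm start on a grid; see also [4, 9]. Carmon et al. [5] obtained tight bounds in high dimension using chains of gated terms. A recent preprint [14] studies the optimal exponents in fixed dimension and the effect of randomization. We borrow the warm start, the hidden path and the gated chain, and we claim nothing new about stationary points of general functions.

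Those results do not transfer directly to (1). Its solutions are near-critical points of a function of the special form $\sum_i h(Av_i)$, where $h$ is the support function of $L$. Changing $h$ near one direction affects a large family of simplices, and $h$ must remain convex. Moreover, saddles solve (1) just as maxima do, and topology forces many critical points, as is known for Auerbach bases [13]. A lower bound must hide all of them at once. Our main contribution is a family of nearly round bodies that does so. It shows that the best exponent of $1/\eta$ in (1) is $1-\Theta(1/n)$.

Section 2 sets up the model and gives the upper bound. Section 3 constructs a function whose critical points are hard to find. Section 4 implants this function in a convex body. Section 5 proves the main theorems, and Sect. 6 discusses their scope.

## 2 Initialization

The dimension $n\ge2$ is fixed, $B$ is the unit ball, and $S=\partial B$. We assume $\frac12B\subset L\subset2B$; other fixed radii change only the constants. The support function is $h(a)=\max_{x\in L}\langle a,x\rangle$. The letters $c$ and $C$ denote positive constants that do not depend on the tolerance or on the random choices made below.

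**Definition 1** Let $\Delta\subset L$ be a simplex with vertices $V_0,\dots,V_n$ and barycentric coordinates $\lambda_0,\dots,\lambda_n$. Its *excess* is
$$\operatorname{exc}(\Delta)=\max_i\max_{x\in L}\lambda_i(x)-1\ \ge0 .$$

The translates of $-(n+\eta)\Delta$ are the sets $\{\lambda_i\le\mu_i\ \forall i\}$ with $\sum\mu_i=n+1+\eta$. If such a set contains $L$, then every $\mu_i\ge1$. Hence a solution of (1) has excess at most $\eta$, and a simplex of excess at most $\eta/(n+1)$ solves (1). In the same way,

$$L\subset O-n\kappa(\Delta-O)\iff \operatorname{exc}(\Delta)\le\tfrac{n}{n+1}(\kappa-1). \tag{2}$$

Replacing $V_i$ by $x$ multiplies the volume by $|\lambda_i(x)|$. So the excess is at most $\eta$ whenever no single replacement gains a factor larger than $1+\eta$.

**Definition 2** For $0<\omega\le1/40$, the class $\mathcal L_\omega$ consists of the bodies whose support function is $C^\infty$ on $S$, with $h-1$ and its first two spherical derivatives bounded by $\omega$.

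Every such function on $S$ is the support function of a smooth body. The boundary point with normal $u$ is $\nabla h(u)$, and the principal radii of curvature lie in $[1-2\omega,1+2\omega]$ [11, §2.5]. The body is described by the single convex $C^2$ constraint $g(x)=\|x\|_L^4-1\le0$, where $\|\cdot\|_L$ is the gauge. The gradient and Hessian of $g$ are uniformly bounded on $L$, as [2] requires.

**Definition 3** A *query* returns one of the following:

- (a) a maximizer over $L$ of a given linear function;
- (b) the point of $L$ nearest to a given point;
- (c) for $L\in\mathcal L_\omega$, the value and all derivatives of $g$ at a given $x\neq0$.

All other computation is free.

Algorithm 1 of [2] uses only (a) and (c). The following variant adds Vavasis's warm start, using the net of Bronshtein and Ivanov [3].

**Algorithm A** Set $\rho=\eta^{1/(n+1)}$.

1. Project a $\rho$-net of the sphere $3S$ onto $L$, and let $P$ be the convex hull of the projections.
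2. Take a simplex $\Delta$ of largest volume in $P$.
3. While some $|\lambda_i|$ has a maximum over $L$ larger than $1+\eta$, replace $V_i$ by a maximizer.

**Lemma 1** *For small $\eta$, Algorithm A returns a simplex of excess at most $\eta$ after $O(\eta^{-(n-1)/(n+1)})$ queries.*

*Proof* Let $x\in L$ maximize $\langle u,\cdot\rangle$ for a unit vector $u$. Choose $s\ge1$ with $x+su\in3S$. Take a net point within $\rho$ of $x+su$, and write it as $x'+s'u'$, where $x'$ is its projection, $|u'|=1$ and $s'\ge1$. Both the projection and its residual are nonexpansive, so $|x-x'|\le\rho$ and $|u-u'|\le\rho$. Since $\langle u',x-x'\rangle\le0$, we obtain $\langle u,x-x'\rangle\le\rho^2$.

Thus $(1-2\rho^2)L\subset P$, and step 2 is within a factor $(1-2\rho^2)^n$ of the largest volume. Step 3 therefore makes $O(\rho^2/\eta)$ replacements, each costing at most $2(n+1)$ queries. The net has $O(\rho^{1-n})$ points. $\square$

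Without the warm start, the same count gives $O(1/\eta)$ queries from any simplex whose volume is a fixed fraction of the largest.

For the lower bound it is convenient to use a single kind of query. A *cap query* at $u\in S$ reveals $h$ on $\{u'\in S:|u'-u|<2\eta\}$.

**Lemma 2** *For $L\in\mathcal L_\omega$, every query can be answered using $O(\log(1/\eta))$ cap queries.*

*Proof* For (a), one cap query suffices. Write $\nabla h(u)=u+e(u)$. On $S$, the map $e$ is bounded by $1/20$ and is $1/10$-Lipschitz.

For (c), let $\hat x=x/|x|$, and let $e_\perp$ be the component of $e$ orthogonal to $\hat x$. The normal at the boundary point on the ray through $x$ satisfies
$$u=(1-|e_\perp(u)|^2)^{1/2}\hat x-e_\perp(u).$$
For (b), first use (c) to test whether $x\in L$. If $x\notin L$, the normal at the nearest point satisfies
$$u=(x-e(u))/|x-e(u)|.$$

Both right-hand sides are contractions of $S$ with constant at most $1/2$, and each evaluation needs one cap query. After $O(\log(1/\eta))$ iterations, a cap contains the fixed point and all later iterates. It therefore determines the fixed point and the nearby piece of $\partial L$, and hence the answer. $\square$

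## 3 Description of the hard function

We construct a random function with bounded Hessian whose gradient is at least $c\varepsilon$ outside a hidden region. That region can be found only by discovering a long sequence of random points, called *keys*, in order. Throughout, $\varepsilon$ is sufficiently small.

### 3.1 Parameters

Fix an integer $k\ge1$ and numbers $0<a_0<\dots<a_k\le a_{k+1}<1$. For $0\le j\le k$, fix $b_j>0$ and an integer $d_j\ge1$. Put $s_0=0$, $s_j=a_j-a_{j-1}$, and
$$\theta=a_k-a_0,\qquad D=k+\sum_{j=0}^k d_j .$$

**Assumption 1** For $0\le j\le k$,
$$s_{j+1}+6s_j+3b_j\le a_j,\qquad \max\{2s_j,b_j\}\le1-a_{j+1},\qquad b_jd_j>4\theta .$$

**Lemma 3** *Assumption 1 can be satisfied with $D=3$ and $\theta=1/26$. For every integer $\ell\ge1$, it can also be satisfied with $D\le C\cdot1.1^\ell$ and $\theta\ge1-2\cdot1.1^{-\ell}$, where $C$ is absolute.*

*Proof* For the first claim, take $k=d_0=d_1=1$, $a_0=20/26$, $a_1=a_2=21/26$ and $b_0=b_1=5/26$.

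For the second, take $k=2\ell$ and $a_j/(1-a_j)=1.1^{j-\ell}$. Let
$$\mu_j=\min\{a_j,1-a_j\}=(1+1.1^{|j-\ell|})^{-1},$$
and put $b_j=\mu_j/10$ and $d_j=\lceil40/\mu_j\rceil$. When $j$ changes by one, both $a_j$ and $1-a_j$ change by a factor of at most $1.1$. Hence $s_j,s_{j+1}\le\mu_j/10$, and the three inequalities follow. Finally, $\theta=1-2\mu_0$, and $D$ is bounded by two geometric sums. $\square$

Define
$$G_j=\varepsilon^{2-2a_j},\qquad w_j=\sqrt{G_{j+1}},\qquad \Lambda_j=\varepsilon^{-b_j},\qquad m_j=\lceil G_j/G_{j-1}\rceil ,$$
with $m_0=1$. The first two inequalities of Assumption 1 give

$$\frac{1}{m_j^3\Lambda_j^3w_j}\ge\frac{c\varepsilon}{G_j},\qquad (m_j+\Lambda_j)w_j\le C. \tag{3}$$

Fix a smooth function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0<\sigma'\le2$ on $(0,1)$. A nonnegative function $\psi$ on $\mathbb R$ satisfies $\psi'^2\le2\psi\sup|\psi''|$, so $\sigma'^2\le C(1-\sigma)$.

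Let $K$ equal $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. In between, let
$$K(s)=\Big(1+\exp\Big(\tfrac1{s-1/2}-\tfrac1{3/4-s}\Big)\Big)^{-1}.$$
Then $K$ is smooth and $K'\ge K(1-K)$.

### 3.2 Construction

**Definition 4** A *funnel of level $j$* is the function
$$x\mapsto(1+|x-p|^2/w_j^2)^{-1},\qquad x\in\mathbb R^{d_j},$$
where the *key* $p$ is uniform in $[-\Lambda_jw_j,\Lambda_jw_j]^{d_j}$. Its *box* is $[-2\Lambda_jw_j,2\Lambda_jw_j]^{d_j}$. A point *hits* the key if its block $x$ satisfies $|x-p|\le w_j$.

**Definition 5** A *function of level $0$* is a funnel of level $0$. For $j\ge1$, a *function of level $j$* has variables $(w_jt,x,y)$, where $t\in\mathbb R$, $x\in\mathbb R^{d_j}$, and $y$ comprises the variables of level $j-1$. It is built as follows.

Put $I=2m_j+1$, $J=6I+4$ and $\delta=1/(10J)$. Take independent *stages* $H_1,\dots,H_I$. The odd stages are funnels of level $j$ in $x$. The even stages are functions of level $j-1$ in $y$. Put $H_{-1}=H_0=H_{I+1}\equiv1$ and $K_i=K\circ H_i$.

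For $|t|\le3J$, let
$$W(t)=(1-\sigma_*)(13+4t/J)+97\sigma_*,\qquad \sigma_*=\sigma(t-J+1).$$
For $0\le i\le I$, *period $i$* is the interval $|t-6i|\le3$. On it, let $i'=i-1$ if $t\le6i$ and $i'=i+1$ otherwise, and put
$$r=|t-6i|,\qquad \alpha=\sigma(r)-\sigma(r-2),\qquad\beta=\sigma(r-1),$$
$$E=1-\beta(1-K_{i'}),\qquad Y=WE+\delta\alpha H_{i'} .$$
Define

$$F=-\frac tJ+\begin{cases}W,& t\le-3,\\ K_iY,& t\text{ in period }i,\\ K_IW,& t\ge J-1.\end{cases} \tag{4}$$

The pieces join smoothly. Indeed, $Y=W$ at $r=0$ and $K_iY=WK_iK_{i'}$ at $r=3$, in both cases to infinite order.

Let $\bar t$ be a smooth nondecreasing function of $t$ with $\bar t=t$ for $|t|\le2J$, with $|\bar t|\le 2J+1$, and with first two derivatives bounded by $C$. The function of level $j$ is
$$H=\big(F(\bar t,x,y)+3\big)/100 .$$
Its box is the product of $[-2Jw_j,2Jw_j]$ with the boxes of $x$ and $y$. Its keys are those of its stages, listed stage by stage.

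In words, the background $-t/J$ falls with $t$. During period $i$, the function rises above the background only where stage $i$ has been solved, and only there is stage $i+1$ visible.

A function of level $k$ has $D$ variables. The number $N$ of its keys is comparable to $\prod_jm_j$, so

$$c\varepsilon^{-2\theta}\le N\le C\varepsilon^{-2\theta}. \tag{5}$$

We write $R_\xi$ for the half-width of the box in a coordinate $\xi$. By (3), $\varepsilon\le R_\xi\le C$.

**Lemma 4** *A function $H$ of level $j$ takes values in $[0,1]$ and has the following properties.*

1. *If $H>1/2$ at a point, then that point hits the last key.*
2. *We have $|\nabla H|^2+\|\nabla^2H\|\le C/G_j$. The same expression for $K\circ H$ is at most $C/w_j^2$.*
3. *For each coordinate $\xi$, we have $\xi\,\partial_\xi H\le0$ wherever $|\xi|\ge R_\xi/2$.*
4. *On the box, $|\nabla H|\ge c\varepsilon/G_j$ where $H<3/4$, and $|\nabla H|\ge c/w_j$ where $1/2<H<3/4$.*

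*Proof* For a funnel of level $j$, all four properties follow by differentiation, using $w_j^2\ge G_j$. In property 4 we even have $|\nabla H|\ge c/(\Lambda_j^3w_j)\ge c\varepsilon m_j^3/G_j$, by (3). We now use induction on $j$.

*Range and property 1.* For $t\le J-1$ we have $1\le W\le17$ and $-3\le F\le21$. For $t\ge J-1$ we have $-3\le F\le97$. Thus $H\in[0,1]$. If $H>1/2$, then $t>J-1$ and $K_I>0$, so the last key is hit.

*Property 2.* The function $F$ is a polynomial of bounded degree in $K_i$, $K_{i'}$ and $\delta H_{i'}$. Its coefficients are functions of $t$ that are bounded together with two derivatives. Each $K_i$ has first and second derivatives bounded by $CG_j^{-1/2}$ and $C/G_j$, because $w_j^2\ge w_{j-1}^2=G_j$. The same bounds hold for $\delta H_{i'}$, because $m_jG_{j-1}\ge G_j$. Differentiation in the variable $w_jt$ contributes a factor $1/w_j$. This proves the first bound. Where $H>1/2$, the function depends only on $t$ and on one funnel of level $j$, which proves the second.

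*Property 3.* A derivative of $F$ in a coordinate of $x$ or $y$ is a nonnegative combination of the same derivative of the stages. Also, $\partial_tF=3/J$ for $t\le-3$, and $\partial_tF=-1/J$ for $t\ge J$.

*Property 4 for $t\le J-1$.* Here $H<1/2$, so only the first bound is needed. By (3), it suffices to show one of
$$|\partial_tF|\ge c/J,\qquad |\nabla_{x,y}F|\ge c/(J^3w_j),\qquad |\nabla_{x,y}F|\ge c\varepsilon/G_j .$$
The range $t\le-3$ was treated above. In period $i$, the stages $i$ and $i'$ use different blocks of variables, and
$$\partial_tF=-\frac1J+K_i\,\partial_tY,\qquad \partial_tY=\frac{4E}J-W\beta'(1-K_{i'})+\delta\alpha'H_{i'} .$$
Here $|\delta\alpha'H_{i'}|\le1/(5J)$. Since $Y\ge E\ge1-\beta$, we also have $|\beta'|\le C\sqrt Y$. Let $c_1$ be a sufficiently small constant. There are four cases.

(a) *$K_i\le c_1/J$ or $Y\le c_1/J^2$.* Then $K_i\partial_tY\le1/(2J)$, so $\partial_tF\le-1/(2J)$.

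(b) *Case (a) fails and $K_i\le3/4$.* Then $1/2<H_i<3/4$. The gradient in the block of stage $i$ has norm $YK'(H_i)|\nabla H_i|\ge c/(J^3w_j)$.

(c) *$K_i>3/4$ and $1\le r\le2$.* Then $\alpha=1$. The gradient in the block of stage $i'$ is
$$K_i\big(W\beta K'(H_{i'})+\delta\alpha\big)\nabla H_{i'} . \tag{6}$$
If $H_{i'}<3/4$, its norm is at least $\frac34\delta|\nabla H_{i'}|\ge c\varepsilon/G_j$. For an even stage this uses $m_jG_{j-1}\le2G_j$; for a funnel it uses the stronger bound above. If $H_{i'}\ge3/4$, then $K_{i'}=E=1$ and $\partial_tF\ge1/J$.

(d) *$K_i>3/4$ and $r\notin[1,2]$.* Then $\beta\in\{0,1\}$ and $\beta'=0$. If $E\ge1/2$, then $\partial_tF\ge0.3/J$. If $E\le1/8$, then $\partial_tF\le-0.3/J$. Otherwise $\beta=1$ and $1/8<K_{i'}<1/2$, so (6) has norm at least $c/w_j$.

*Property 4 for $J-1\le t\le2J$.* The condition $H<3/4$ gives $K_IW<74$. There are three cases.

- If $K_I\le c_1/J$, then $\partial_tF\le-1/(2J)$.
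- If $c_1/J<K_I\le0.9$, then $|\nabla_xF|\ge cK_I/w_j$.
- If $K_I>0.9$, then $W<83$, so $\sigma_*<0.83$ and $t<J$. In this range $W'\ge4(1-\sigma_*)/J+80\sigma_*'$. Hence $\partial_tF\ge1/J$ when $\sigma_*\le1/4$, and $\partial_tF\ge c$ when $\sigma_*>1/4$, since $J$ is large.

This proves the first bound. If also $H>1/2$, then $K_IW>47$, so $K_I>47/97$ and $\sigma_*>1/4$. The last two cases then give $|\nabla H|\ge c/w_j$. $\square$

Let $H^{(l)}$ be obtained from $H$ by replacing every funnel after the $l$-th with zero. It depends only on the first $l$ keys.

**Lemma 5** *If $z$ hits no key of index at least $l$, then $H(z)=H^{(l)}(z)$.*

*Proof* The claim is trivial for a funnel. Otherwise, let key $l$ belong to stage $i$. The stages before $i$ are unchanged, and stage $i$ has the same value at $z$ by induction.

For each $\hat\imath\in\{i,\dots,I\}$, the last key of stage $\hat\imath$ is either not hit or has been removed. The proof of property 1 applies also when funnels are replaced by zero. So $K_{\hat\imath}(z)=0$ in both versions. By (4), both versions of $F$ equal $-\bar t/J$ from period $i$ onwards. Earlier periods involve only stages up to $i$. $\square$

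We now use $H$ to hide the critical point of a quadratic form of any signature.

**Lemma 6** *Let $D\le n/2$, let $H$ have level $k$, and let $q(\zeta)=\sum_{i=1}^{n-1}\pm\zeta_i^2$. There are a set $z$ of $D$ coordinates and a smooth function $\Pi$ on $\mathbb R^{n-1}$ such that:*

1. *$\Pi$ is supported in a ball of radius $C_1$ about the origin, and $\|\Pi\|_{C^2}\le C_1$, where $C_1$ does not depend on $\varepsilon$ or the keys;*
2. *$\Pi(\zeta)$ depends on the keys only through $H(z)$;*
3. *$|\nabla(q+\Pi)(\zeta)|\ge c\varepsilon$ unless $z$ hits the last key.*

*Proof* At least $D$ of the $n-1$ signs agree. Negating $q$ and $\Pi$ if necessary, assume that the coordinates in $z$ have sign minus. For each coordinate $\xi$ of $z$, let $\psi_\xi(\xi)=\xi^2\sigma(2|\xi|/R_\xi-1)$. Put
$$\Pi_0=G_kH(z)+\sum_\xi\big(\xi^2-\psi_\xi(\xi)\big).$$
By Lemma 4 and the bound $R_\xi\le C$, we have $\|\Pi_0\|_{C^2}\le C$.

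Let $\Pi=\chi\Pi_0$. Here $\chi$ is a fixed cutoff with values in $[0,1]$ and $|\nabla\chi|\le1$, equal to $1$ on a large ball. Since $\nabla\Pi$ is bounded independently of the radius of that ball, we can choose the radius so that $|\nabla(q+\Pi)|\ge1$ outside it.

Inside the ball, $\partial_\xi(q+\Pi)=G_k\partial_\xi H-\psi_\xi'$. By property 3 of Lemma 4, the terms $G_k\partial_\xi H$ and $-\psi'_\xi$ never have opposite signs. If $z$ lies outside the box, some $|\psi_\xi'|$ is at least $2\varepsilon$. If $z$ lies in the box and does not hit the last key, then $G_k|\nabla H|\ge c\varepsilon$. $\square$

## 4 Analysis of inscribed simplices

Let $v_0=e_1,v_1,\dots,v_n$ be the unit vertices of a regular simplex centered at the origin. On the manifold of matrices with $|\det A|=1$, equipped with a fixed Riemannian metric, define
$$M_h(A)=\sum_{i=0}^nh(Av_i).$$
This function is invariant under *relabelling*, that is, under right multiplication by a symmetry of the regular simplex.

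For a simplex $\Delta$, let $\nu_i=\nabla\lambda_i$. Since $\sum\nu_i=0$, there is a unique matrix $\tilde A$ with $\tilde Av_i=\nu_i$ for all $i$. Put $A(\Delta)=|\det\tilde A|^{-1/n}\tilde A$.

**Lemma 7** *There is a compact set $\mathcal C$ with the following property. If $L\in\mathcal L_\omega$ and $\Delta\subset L$ has excess at most $\eta\le1$, then $A(\Delta)\in\mathcal C$ and $|\nabla M_h(A(\Delta))|\le C\sqrt\eta$.*

*Proof* On $L$ we have $1-2n\le\lambda_i\le2$, and $\lambda_i$ takes both values $0$ and $1$. Hence $1/4\le|\nu_i|\le C$. Also, $|\det\tilde A|$ is a constant multiple of $1/\operatorname{vol}\Delta$, so it is at least $c$. This gives $\mathcal C$.

The function $a\mapsto h(a)-\langle a,V_i\rangle$ is nonnegative. It is at most $\eta$ at $\nu_i$, and its Hessian is bounded within distance $1/8$ of $\nu_i$. Therefore $|\nabla h(\nu_i)-V_i|\le C\sqrt\eta$.

Differentiating $\sum\lambda_i(x)V_i=x$ shows that $\sum V_i\nu_i^T$ is the identity. The tangent vectors at $A=A(\Delta)$ have the form $XA$ with $\operatorname{tr}X=0$. The derivative of $M_h$ along $XA$ is
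$$|\det\tilde A|^{-1/n}\sum_i\langle\nabla h(\nu_i),X\nu_i\rangle=|\det\tilde A|^{-1/n}\big(\operatorname{tr}X+O(\sqrt\eta\,\|X\|)\big).\qquad\square$$

Write $A=UT$, where $U$ is orthogonal and $T$ is upper triangular with positive diagonal and determinant $1$. Then $Av_0=T_{11}Uv_0$. For the ball, the function $M_1(A)=\sum|Av_i|$ depends only on $T$.

**Lemma 8** *As a function of $T$, $M_1$ has exactly one critical point, $T=\mathrm{Id}$, and it is nondegenerate.*

*Proof* Let $u_i=Av_i/|Av_i|$. At a critical point, $\sum|Av_i|u_iu_i^T=s\,\mathrm{Id}$ for some $s$. We also have $\sum|Av_i|u_i=0$. So the outer products of the $n+1$ vectors $(|Av_i|/s)^{1/2}(u_i,n^{-1/2})$ sum to the identity of $\mathbb R^{n+1}$, and these vectors are orthonormal. Hence the $|Av_i|$ are equal and $\langle u_i,u_j\rangle=-1/n$ for $i\neq j$. Thus $A$ is orthogonal.

Next let $P=(T^TT)^{1/2}$, which is a smooth change of coordinates and has $\det P=1$. Near the identity,
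$$M_1\ge\sum_i\langle Pv_i,v_i\rangle=\tfrac{n+1}n\operatorname{tr}P\ge n+1+c\|P-\mathrm{Id}\|^2 .$$
Since $M_1(\mathrm{Id})=n+1$, the identity is a nondegenerate minimum. $\square$

We next break the rotational symmetry so that each critical point has directions of its own. For an orthogonal matrix $U$, call the set $\{Uv_0,\dots,Uv_n\}$ its *frame*.

**Lemma 9** *For $n\ge3$ there is a polynomial $\varphi$ such that $\Phi(U)=\sum_i\varphi(Uv_i)$, as a function on $O(n)$, has these properties.*

1. *Its critical points are nondegenerate, and hence finite in number.*
2. *The frames of two critical points are equal or disjoint.*
3. *At each critical point $U$, the Hessian is also nondegenerate on $\{U':U'v_0=Uv_0\}$.*

*Proof* Consider the polynomials of a fixed degree, large enough that spherical gradients can be prescribed at any $2n+2$ distinct points of $S$. With $u_i=Uv_i$, the derivative of $\Phi$ along $\Omega U$, for skew $\Omega$, is $\sum\langle\nabla\varphi(u_i),\Omega u_i\rangle$.

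Suppose that only the gradients at some of the $u_i$ are varied. The resulting derivatives fill a space of dimension $\binom n2$ minus the dimension of the space of skew matrices annihilating those $u_i$. If all gradients are varied, this dimension is $\binom n2$. So property 1 holds for almost every $\varphi$, by parametric transversality.

The pairs $(U,U')$ whose frames share exactly $p$ vectors, with $1\le p\le n$, form a semialgebraic set of dimension at most $\binom n2+\binom{n-p}2$. Criticality of $U$ imposes $\binom n2$ independent linear conditions on $\varphi$. Varying the gradients at the $n+1-p$ unshared vectors of the second frame shows that criticality of $U'$ imposes at least $\binom n2-\binom{p-1}2$ further ones. Now
$$\binom{n-p}2+\binom{p-1}2\le\binom{n-1}2<\binom n2 .$$
So the number of conditions exceeds the dimension of the set of pairs. The polynomials violating property 2 therefore form a semialgebraic set of positive codimension.

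Fix $\varphi$ with properties 1 and 2. Let $\chi(u)=\prod_w|u-w|^2$, where $w$ runs over the vectors of all critical frames. For small $s>0$, replacing $\varphi$ by $\varphi+s\chi$ leaves the set of critical points unchanged and keeps them nondegenerate. It adds to each Hessian $s$ times a positive definite form. Property 3 then holds for all sufficiently small $s>0$. $\square$

**Lemma 10** *Fix $\omega$ and parameters satisfying Assumption 1 with $D\le n/2$, where $n\ge6$. There are finitely many disjoint open caps of $S$, a Lipschitz map $z$ from each cap to $\mathbb R^D$, and a constant $c_*>0$, all independent of $\varepsilon$, with the following property. Every function $H$ of level $k$ determines a body $L\in\mathcal L_\omega$ such that:*

1. *outside a fixed compact subset of the union of the caps, $h$ does not depend on the keys;*
2. *inside the caps, $h(u)$ depends on the keys only through $H(z(u))$;*
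3. *if $\Delta\subset L$ has excess at most $c_*\varepsilon^2$, then some $u=\nu_i/|\nu_i|$ lies in a cap and $z(u)$ hits the last key.*

*Proof* **The base body.** Put $h_0=1+\tau\varphi$ on $S$, with $\tau>0$ small. Then
$$M_{h_0}=M_1(T)+\tau\Psi(U,T),\qquad\Psi(U,\mathrm{Id})=\Phi(U).$$
The critical points solve
$$\partial_TM_1+\tau\,\partial_T\Psi=0,\qquad\partial_U\Psi=0 .$$
At $\tau=0$, the solutions of this system are the pairs $(U,\mathrm{Id})$ with $U$ critical for $\Phi$. The Jacobian there is invertible, by Lemmas 8 and 9.

Enlarge $\mathcal C$ to contain a neighborhood of $O(n)$, and choose one critical matrix $U_*$ for each critical frame. For small $\tau$, the critical points of $M_{h_0}$ in $\mathcal C$ are, up to relabelling, points $A_*$ with $A_*\to U_*$ as $\tau\to0$. By property 2 of Lemma 9, the directions of all the vectors $A_*v_i$ are distinct.

Near $A_*$ use coordinates $(u,r)$. Here $u=Uv_0$, and $r$ consists of $T$ together with coordinates along the fibers of $U\mapsto Uv_0$. Let $(u_*,r_*)$ represent $A_*$.

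In the Hessian of $M_{h_0}$ at $A_*$, the $TT$ block tends to an invertible limit. The $UT$ block is $O(\tau)$, and the $UU$ block is $\tau(\nabla^2\Phi(U_*)+o(1))$. Eliminating $T$ changes the $UU$ block by $O(\tau^2)$. Properties 1 and 3 of Lemma 9 now show that the $rr$ block is invertible, and that its Schur complement $Q$, a form in $u$, is invertible with $\|Q\|=O(\tau)$.

The constant $C_1$ of Lemma 6 does not depend on $\tau$. We can therefore fix $\tau$ so that $\|h_0-1\|_{C^2}\le\omega/2$ and $2C_1\|Q\|\le\omega/4$ for every $A_*$.

**Reduction to one direction.** We will change $h_0$ only in a small cap about each $u_*$. Near $A_*$, the other $n$ directions avoid all the caps. Hence
$$M_h(u,r)=\mathcal V(u,h(u),r),\qquad\mathcal V(u,s,r)=T_{11}s+\sum_{i\ge1}h_0(Av_i).$$
By the implicit function theorem, near $(u_*,h_0(u_*),r_*)$ the equation $\partial_r\mathcal V=0$ has a unique smooth solution $r(u,s)$. Moreover, $|r-r(u,s)|\le C|\partial_r\mathcal V(u,s,r)|$. Put
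$$V(u,s)=\mathcal V(u,s,r(u,s)),\qquad f_h(u)=V(u,h(u)).$$
Then $\partial_sV=T_{11}\in[1/2,2]$, and $\nabla f_h(u)$ equals $\partial_uM_h$ evaluated at $r=r(u,h(u))$. So for $h$ close to $h_0$ in $C^1$, and for $(u,r)$ in a fixed neighborhood $\mathcal N_*$ of $A_*$,

$$|\nabla f_h(u)|\le C|\nabla M_h(u,r)|. \tag{7}$$

The function $f_{h_0}$ has a critical point at $u_*$ with Hessian $Q$. Morse's lemma gives a chart $\zeta$, centered at $u_*$, in which $f_{h_0}=f_{h_0}(u_*)+q(\zeta)$ with $q$ as in Lemma 6. We take its differential at $u_*$ to be $|Q/2|^{1/2}$ in an eigenbasis of $Q$. Choose the caps inside these charts, and shrink each $\mathcal N_*$ so that $u$ stays in its cap.

**The perturbation.** For a small constant $\rho$, define $h$ in each cap by
$$V(u,h(u))=f_{h_0}(u)+\pi(u),\qquad\pi(u)=\rho^2\,\Pi(\zeta(u)/\rho).$$
Use the same $H$ in every cap, and put $h=h_0$ elsewhere. Let $z(u)$ consist of the $D$ coordinates of $\zeta(u)/\rho$ selected in Lemma 6. Properties 1 and 2 follow.

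The function $\pi$ is supported within $O(\rho)$ of $u_*$. Uniformly in $\varepsilon$ and the keys,
$$\pi=O(\rho^2),\qquad\nabla\pi=O(\rho),\qquad\|\nabla^2\pi\|\le C_1\|Q\|+O(\rho).$$
Also, $h-h_0=\pi\,\Gamma(u,\pi)$ for a fixed smooth function $\Gamma$ with $|\Gamma|\le2$. Hence $\|h-h_0\|_{C^1}=O(\rho)$ and $\|\nabla^2(h-h_0)\|\le\omega/4+O(\rho)$. For small $\rho$, therefore, $h$ defines a body in $\mathcal L_\omega$.

On $\mathcal C$, outside the $\mathcal N_*$ and their relabelled copies, $|\nabla M_{h_0}|$ is bounded below. For small $\rho$, the same is true of $|\nabla M_h|$. Fix such a $\rho$.

Now suppose that $\operatorname{exc}(\Delta)\le c_*\varepsilon^2$. By Lemma 7, after relabelling its vertices, $A(\Delta)$ lies in some $\mathcal N_*$. By (7), $|\nabla f_h(u)|\le C\sqrt{c_*}\,\varepsilon$ at $u=\nu_0/|\nu_0|$. But
$$f_h=f_{h_0}(u_*)+\rho^2(q+\Pi)(\zeta/\rho).$$
If $c_*$ is small enough, Lemma 6 forces $z(u)$ to hit the last key. $\square$

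## 5 Results

### 5.1 Initial simplices

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Fix $n\ge6$ and $0<\omega\le1/40$, and let*
$$\gamma_n=\max\{1/30,\ 1-C_0/n\}.$$
*Let $\eta$ be sufficiently small. Suppose a randomized algorithm returns, for each $L\in\mathcal L_\omega$ and with probability at least $1/2$, a simplex in $L$ of excess at most $\eta$. Then it makes at least $\eta^{-\gamma_n}$ queries in the worst case.*

*Conversely, for each fixed $n\ge2$, a deterministic algorithm finds such a simplex with $O(\eta^{-(n-1)/(n+1)})$ queries in every convex body with $\frac12B\subset L\subset2B$.*

*Proof* The upper bound is Lemma 1.

For the lower bound, use Lemma 3 to choose parameters with $D\le n/2$ and $\theta>\gamma_n$. The first choice there gives $\theta=1/26$. For large $n$, the second choice, with the largest admissible $\ell$, gives $\theta\ge1-O(1/n)$. This determines $C_0$.

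Define $\varepsilon$ by $\eta=c_*\varepsilon^2$. Draw the $N$ keys independently, and take the body given by Lemma 10.

Suppose that an algorithm makes fewer than $\eta^{-\gamma_n}$ queries. Convert these into cap queries by Lemma 2. Then append $n+1$ cap queries at the directions $\nu_i/|\nu_i|$ of its output. By (5), the total is at most $N$ for small $\eta$. Fix the internal randomness of the algorithm.

Say that a cap query at $u$ is *near* a key $p$ of level $j$ if $u$ lies in one of the caps of Lemma 10 and the corresponding block of $z(u)$ is within $2w_j$ of $p$. The maps $z$ are Lipschitz, and $\eta=o(w_j)$. So Lemmas 5 and 10 give the following: if a query is near no key of index at least $l$, then its answer can be computed from $H^{(l)}$.

Consider a simulated run of at most $N$ cap queries, in which the $l$-th is answered using $H^{(l)}$ in place of $H$. If these answers are inconsistent with every body in $\mathcal L_\omega$, stop the run. The $l$-th query of this run depends only on the first $l-1$ keys. Its probability of being near any given key of index at least $l$ is therefore at most $\max_j(2/\Lambda_j)^{d_j}$. By (5) and Assumption 1, the probability that this happens for some query and some such key is at most
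$$N^2\max_j(2/\Lambda_j)^{d_j}\le C\max_j\varepsilon^{\,b_jd_j-4\theta}=o(1).$$

Outside this event, induction on $l$ shows that the simulated run coincides with the true run. No query is then near the last key. This includes the appended queries, so by Lemma 10 the output is not a simplex in $L$ of excess at most $\eta$.

The success probability, averaged over the keys, is thus $o(1)$. For some choice of keys it is less than $1/2$, a contradiction. $\square$

*Remark 1* The lower bound applies to problem (1), and to finding a simplex whose volume no single replacement improves by more than a factor $1+\eta$. By (2), for $n\ge6$ and $\kappa$ close to $1$, producing an initial simplex whose exterior simplex contains $L$ requires at least $(\kappa-1)^{-\gamma_n}$ queries in the worst case. In particular, no bounded number of queries guarantees the exact containment in Definition 3 of [2].

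### 5.2 Barycentric spanners

Let $L=-L$. A basis $V_1,\dots,V_n\in L$ is a *$(1+\eta)$-barycentric spanner* [1] if every point of $L$ has coordinates in $[-1-\eta,1+\eta]$ with respect to it. For $\eta=0$, this is an Auerbach basis.

**Theorem 2** *Both bounds of Theorem 1 hold, under the same conditions, for finding a $(1+\eta)$-barycentric spanner of an origin-symmetric body.*

*Proof* Let $\lambda_i$ be the coordinate functionals of the basis, and let $\nu_i=\nabla\lambda_i$. The upper bound follows from Algorithm A, with $|\det(V_1,\dots,V_n)|$ in place of the volume.

For the lower bound, replace $v_0,\dots,v_n$ by the standard basis $e_1,\dots,e_n$, with $e_1$ in the role of $v_0$. Relabellings now include changes of sign. Section 4 changes as follows.

- In Lemma 7, we have $|\lambda_i|\le2$ on $L$ and $|\det\tilde A|=|\det(V_1,\dots,V_n)|^{-1}$. The rest of the proof is unchanged.
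- In Lemma 8, the identity $\sum|Ae_i|u_iu_i^T=s\,\mathrm{Id}$ has only $n$ terms, so it directly makes $A$ orthogonal. Nondegeneracy follows from $M_1\ge\operatorname{tr}P$.
- In Lemma 9, use even polynomials, and regard a frame as a set of $n$ lines. If two frames share exactly $p$ lines, with $1\le p<n$, then the second frame imposes at least $\binom n2-\binom p2$ further conditions. This suffices because $\binom p2+\binom{n-p}2<\binom n2$. The product defining $\chi$ runs over both unit vectors of each line.
- In Lemma 10, make the same change in each cap and in its antipodal cap, so that $h$ remains even.

The proof of Theorem 1 then applies without change. $\square$

## 6 Conclusions

The initialization of [2] solves a sequence of convex programs, but its goal cannot be reached at the logarithmic cost usual for convex problems. In every fixed dimension $n\ge6$, the worst-case cost is at least a fixed power of $1/\eta$, even for a single smooth constraint describing a nearly round domain. As $n$ grows, the best exponent lies between $1-C_0/n$ and $1-2/(n+1)$. The $O(1/\eta)$ bound for vertex-by-vertex ascent can therefore be improved, but only by $\Theta(1/n)$ in the exponent.

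These results concern access to the feasible domain. They do not affect the convergence theorem of [2], and for a fixed extending parameter $\kappa$ the initialization has bounded cost in fixed dimension. We have not optimized $C_0$, and the value given by our proof is in the thousands. The exact exponent remains open, as does the existence of a polynomial lower bound for $n\le5$.

## References

1. Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* **74**, 97–114 (2008)
2. Beyhaghi, P., Bewley, T.R.: Delaunay-based derivative-free optimization via global surrogates, part II: convex constraints. *J. Glob. Optim.* **66**, 383–415 (2016)
3. Bronshtein, E.M., Ivanov, L.D.: The approximation of convex sets by polyhedra. *Sib. Math. J.* **16**, 852–853 (1975)
4. Bubeck, S., Mikulincer, D.: How to trap a gradient flow. arXiv:2001.02968
5. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. *Math. Program.* **184**, 71–120 (2020)
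6. Damle, A., Glas, S., Townsend, A., Yu, A.: How to reveal the rank of a matrix? arXiv:2405.04330
7. Di Summa, M., Eisenbrand, F., Faenza, Y., Moldenhauer, C.: On largest volume simplices and sub-determinants. arXiv:1406.3512
8. Goreinov, S.A., Oseledets, I.V., Savostyanov, D.V., Tyrtyshnikov, E.E., Zamarashkin, N.L.: How to find a good submatrix. In: *Matrix Methods: Theory, Algorithms and Applications*, pp. 247–256. World Scientific (2010)
9. Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157
10. Liu, Y.P., Peng, R., Stepin, A., Tang, C.: Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706
11. Schneider, R.: *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edn. Cambridge University Press (2014)
12. Vavasis, S.A.: Black-box complexity of local minimization. *SIAM J. Optim.* **3**, 60–80 (1993)
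13. Weber, A., Wojciechowski, M.: On the Pełczyński conjecture on Auerbach bases. *Commun. Contemp. Math.* **19** (2017)
14. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. Preprint, arXiv:2612.42959
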